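# Limits of cutting planes with few customers for the planar generalized maximal covering location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized maximal covering location problem (GMCLP) asks for $p$ facilities that cover the largest total weight of customers, where weights may have either sign. Lv, Yu, Liang, Chen, and Dai strengthened its linear programming (LP) relaxation with inequalities that link two customers. We study how much more can be gained by linking $k$ customers, for instances in the Euclidean plane with one coverage radius. For $k\ge2$, $p\ge4$, and $m\ge kp^2$, we construct an instance with at most $m$ customers of weight $\pm1$ on which every solution has value in $[-2,2]$. Its LP bound is still $\Omega(p\sqrt{m/k})$ after adding all valid inequalities with at most $k$ customer variables and any number of facility variables. We complement this with two upper bounds. First, for weights $\pm1$ and $p\ge3$, the two-customer inequalities leave a gap of $O(p\sqrt m\log^{3/2}m)$, relative to the largest absolute weight covered by at most $p$ facilities. In the above range, no family of cuts with a bounded number of customers improves on this by more than a polylogarithmic factor. Second, when the gap is measured against a larger scale that also accounts for rectangular districts, its worst-case order is exactly $\min\{m/k,\ p\sqrt{m/k}\}$ for all $k\ge2$, $p\ge4$, and $m\ge4k$.

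## 1 Introduction

In the maximal covering location problem (MCLP) of Church and ReVelle (1974), $p$ facilities are opened so that as much demand as possible lies within a given distance of one of them. The standard LP relaxation of this problem is strong. Its value is at most $e/(e-1)$ times the optimum on every instance (Ageev and Sviridenko, 2004).

Berman et al. (2009) allowed negative weights, which represent customers whom it is undesirable to cover. In the resulting GMCLP, positive and negative weights can cancel in every integer solution without cancelling in the relaxation. The LP bound can then be very poor.

Lv et al. (2024) developed three remedies. Isomorphic aggregation merges customers that are covered by the same sites. Dominance reduction compares customers whose sets of covering sites are nested. The two-customer inequalities compare arbitrary pairs of customers. In their experiments on planar instances with equally many positive and negative customers, a solver using these techniques closes about 98% of the gap at the root node.

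All three techniques look at two customers at a time. It is natural to try stronger inequalities on pairs, or inequalities on triples and larger groups. This paper determines how much any such extension can achieve in the worst case on planar instances.

### 1.1 Contributions and outlines

We call a valid inequality a *$k$-customer inequality* if at most $k$ customer variables have nonzero coefficients. It may contain all facility variables, depend on the weights, and be hard to separate.

Since the optimal value of the GMCLP may be zero or negative, gaps must be measured against a scale. We use two scales, defined in Section 2.3. The global scale $\Lambda$ is the largest absolute weight covered by at most $p$ facilities. The district scale $\Lambda^*\ge\Lambda$ also accounts for the total and covered weight inside each axis-parallel rectangle. Our results for planar instances with at most $m$ customers are as follows.

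- **A lower bound (Theorem 3.4).** For $k\ge2$, $p\ge4$, and $m\ge4k$, we give an explicit instance with weights $\pm1$, optimal value $1$ or $2$, and $\Lambda^*\le3$. With all $k$-customer inequalities added, its LP bound is $\Omega(\min\{m/k,\ p\sqrt{m/k}\})$. Hence a bounded integrality gap requires cuts with $\Omega(m)$ customers, even for four facilities.
- **A guarantee for the two-customer inequalities (Theorem 4.2).** For $p\ge3$ and weights $\pm1$, the inequalities of Lv et al. leave a gap of $O(p\sqrt m\log^{3/2}m)$ relative to $\Lambda$. The bound does not depend on the number of sites.
- **A matching upper bound for every $k$ (Theorem 5.3).** We derive $k$-customer inequalities that leave a gap of $O(\min\{m/k,\ p\sqrt{m/k}\})$ relative to $\Lambda^*$, for arbitrary weights and $2\le k\le m$.

The table lists the resulting worst-case gaps for weights $\pm1$, $k\ge2$, and $4\le p\le\sqrt{m/k}$, over instances whose scale is positive.

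| Relaxation | Relative to $\Lambda$ | Relative to $\Lambda^*$ |
|---|---|---|
| With aggregation and dominance | $\Theta(m)$ | $\Theta(m)$ |
| With two-customer inequalities | $\Omega(p\sqrt m)$ and $O(p\sqrt m\log^{3/2}m)$ | $\Theta(p\sqrt m)$ |
| With all $k$-customer inequalities | $\Omega(p\sqrt{m/k})$ | $\Theta(p\sqrt{m/k})$ |

Section 1.2 discusses earlier work, and Section 2 defines the relaxations. Sections 3, 4, and 5 prove the three results. Section 6 concludes.

### 1.2 Literature review

Lv et al. (2024) show that the original integrality gap is unbounded, and they give conditions under which their techniques improve the LP bound. They do not bound the gap that remains. We know of no earlier worst-case bounds on that gap for planar instances.

After complementing all variables, the GMCLP is a binary multilinear problem with a cardinality constraint and one monomial per customer. The two-customer inequalities then become the 2-link inequalities of Crama and Rodríguez-Heck (2017). These were generalized to flower inequalities (Del Pia and Khajavirad, 2018) and extended flower inequalities (Khajavirad, 2023). The latter are as strong as all recursive McCormick linearizations together (Schutte and Walter, 2023). Chen et al. (2021) describe the convex hull for two monomials under cardinality constraints, which gives further inequalities on pairs of customers. Our lower bound holds in the presence of all these families.

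Del Pia and Khajavirad (2025) discuss multilinear polytopes with facets that involve a constant fraction of the monomials. Such facets show that sparse inequalities can fail to be exact, but not how large the error is.

The closest quantitative results are the following. Boland et al. (2017) prove that the worst-case gap of the McCormick relaxation of a bilinear function of $n$ variables has order $\sqrt n$. Dey et al. (2015, 2016) study closures under sparse cuts, for general polytopes and for programs with sparse constraint matrices. We adopt their approach of adding all sparse cuts at once. Here only the customer part of a cut is sparse, and the coverage sets must come from congruent disks.

Our instance uses the point–line grid of Elekes (2002), to which we add a parity rule. The upper bounds rely on standard tools of computational geometry, which are cited where they are used.

## 2 The formulation and its relaxations

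### 2.1 Problem formulation

A *planar instance* consists of the following data:

- a finite set $\mathcal I$ of candidate sites in $\mathbb R^2$;
- a finite set $\mathcal J$ of customers in $\mathbb R^2$, with real weights $w_j$;
- a coverage radius $R>0$ and a number $p$ of facilities, $1\le p\le|\mathcal I|$.

Let $D_i$ be the closed disk of radius $R$ about site $i$, and let $U_S=\bigcup_{i\in S}D_i$. For a point $q$, let $\mathcal I_q=\{i:q\in D_i\}$. We write $y(S)=\sum_{i\in S}y_i$, and $w(A)$ for the total weight of the customers in $A$. The optimal value is $z=\max\{w(U_S):|S|=p\}$. Equivalently, $z$ is the maximum of $\sum_jw_jx_j$ over

$$\mathcal X=\big\{(x,y)\in\{0,1\}^{\mathcal J}\times\{0,1\}^{\mathcal I}:\ y(\mathcal I)=p,\ \ x_j=\min\{1,y(\mathcal I_j)\}\ \ \forall j\big\}.$$

The LP relaxation of Berman et al. (2009) has variables in $[0,1]$ and the constraints

$$y(\mathcal I)=p,\qquad x_j\le y(\mathcal I_j)\ \ (w_j\ge0),\qquad x_j\ge y_i\ \ (w_j<0,\ i\in\mathcal I_j).\tag{1}$$

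We denote its value by $z_{\rm LP}$.

### 2.2 Cutting planes with few customers

The two-customer inequalities are

$$x_j\le x_{j'}+y(\mathcal I_j\setminus\mathcal I_{j'}),\qquad j,j'\in\mathcal J.\tag{2}$$

Dominance reduction and isomorphic aggregation concern the cases $\mathcal I_j\subseteq\mathcal I_{j'}$ and $\mathcal I_j=\mathcal I_{j'}$. Let $z_{\rm T}$ be the LP value after adding (2). By Theorem 5.2 of Lv et al. (2024), the pairs with $w_j\ge0>w_{j'}$ already give this value.

Let $z_k$ be the LP value after adding every linear inequality that is valid for $\mathcal X$ and involves at most $k$ of the variables $x_j$. For $k\ge2$,

$$z\le z_k\le z_2\le z_{\rm T}\le z_{\rm LP}.$$

Inequalities (2) say that $x$ is a Lipschitz function of the customer. As in McShane (1934), this function extends to the whole plane.

**Observation 2.1.** *(i) Each of $z_{\rm T}$ and $z_k$, $k\ge2$, is attained at a point $(x,y)$ that satisfies (2) and $x_j\le y(\mathcal I_j)$ for all $j$.*

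*(ii) For such a point there is a function $g:\mathbb R^2\to[0,1]$ with $g(j)=x_j$ for all customers $j$, with $g(q)=0$ whenever $\mathcal I_q=\varnothing$, and with*

$$|g(q)-g(q')|\le y(\mathcal I_q\triangle\mathcal I_{q'})\qquad\text{for all }q,q'.\tag{3}$$

*Proof.* (i) Only $z_{\rm T}$ needs an argument. Replace each $x_j$ by $\min\{x_j,y(\mathcal I_j)\}$. This lowers only variables of negative weight and preserves (1). It also preserves (2), because both $x$ and $(y(\mathcal I_j))_j$ satisfy (2).

(ii) Take $g(q)=\max\{0,\ \max_j\,(x_j-y(\mathcal I_j\setminus\mathcal I_q))\}$. ∎

### 2.3 Measuring the gap

The ratio of a bound to $z$ can be inflated by subtracting a constant from the objective. Following Cornuéjols et al. (1977), we therefore compare the error with the size of the attainable values. Define

$$\Lambda=\max_{|S|\le p}|w(U_S)|,\qquad \Lambda^*=\max_{Q}\ \max_{|S|\le p}\ \max\{|w(Q)|,\ |w(Q\cap U_S)|\},$$

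where $Q$ ranges over all axis-parallel rectangles, bounded or not. Then $|z|\le\Lambda\le\Lambda^*$. For a bound $z'\ge z$, put

$$\operatorname{gap}(z')=1+\frac{z'-z}{\Lambda},\qquad \operatorname{gap}^*(z')=1+\frac{z'-z}{\Lambda^*}.$$

Each quantity is considered only on instances where its denominator is positive. For the MCLP we have $\Lambda=z$, so $\operatorname{gap}(z')$ is the usual ratio $z'/z$. All constants hidden in asymptotic notation are absolute.

## 3 A lower bound for all $k$-customer inequalities

We construct a checkerboard of customers in which four facilities can cover everyone except one prescribed customer. A fractional solution will leave each negative customer uncovered with a small probability. These events must be jointly realizable for any $k$ customers, so each customer needs many ways of being isolated. This calls for sites in many directions. A parity rule prevents integer solutions from profiting from these directions.

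### 3.1 The instance

Fix integers $k\ge2$, $p\ge4$, and $r\ge1$, and put $H=4kr$. For integers $0\le a<r$ and $0\le h<H$, place a customer of weight $(-1)^{a+h}$ at $(a,h+\frac12)$. There are $4kr^2$ customers, and their total weight is $0$.

For $b\in\{1,\dots,2k\}$ and $c\in\mathbb Z$, consider the following strips in the $(a,v)$-plane:

$$\text{rising: }\ 2(c+ba)<v<2(c+ba)+2,\qquad\text{falling: }\ 2(c-ba)-1<v<2(c-ba)+1.$$

At integer abscissae, rising boundaries have even heights and falling boundaries have odd heights. The customer indexed by $(a,h)$ lies in these strips exactly when, respectively,

$$\lfloor h/2\rfloor=c+ba,\qquad\lceil h/2\rceil=c-ba.\tag{4}$$

Let $\mathcal T$ be the set of strips that contain a customer. For each of the $4k$ slopes, the number of such strips is at least $H/2$ and at most $H/2+2k(r-1)+1\le H$. Hence

$$2kH\le|\mathcal T|\le4kH.\tag{5}$$

The instance has the following sites:

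- for each strip in $\mathcal T$, one *strip site* covering the customers above it and one covering the customers below it;
- one site $u$ covering all customers;
- $p$ *idle* sites covering no customer.

This is a planar instance. No customer lies on the boundary of a strip. For sufficiently large $R$, each of the finitely many half-planes therefore contains the same customers as some disk of radius $R$. We put $u$ among the customers and the idle sites far away.

**Observation 3.1.** *(i) A rising strip and a falling strip share at most one customer.*

*(ii) Two distinct negative customers lie together in at most one rising strip and at most one falling strip.*

*Proof.* Consider customers $(a,h)$ and $(a',h')$.

Suppose that $a<a'$. By (4), a common rising strip forces $h<h'$, and a common falling strip forces $h>h'$. In either case, (4) determines $b$ and $c$.

Suppose that $a=a'$. If the customers share strips of both kinds, then $h=h'$, because $h=\lfloor h/2\rfloor+\lceil h/2\rceil$. If they are distinct and both negative, then $|h-h'|\ge2$, so they share no strip. ∎

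By (i), the four sites of a rising and a falling strip through $j$ cover exactly $\mathcal J\setminus\{j\}$. In particular, $\mathcal I_{j'}\not\subseteq\mathcal I_j$ for all $j'\ne j$. Isomorphic aggregation and dominance reduction thus leave the instance unchanged.

**Proposition 3.2.** *The instance satisfies $1\le z\le\Lambda\le2$ and $\Lambda^*\le3$.*

*Proof.* Covering all customers except one negative customer, and opening $p-4$ idle sites, gives value $1$.

We claim that $|w(Q\setminus U_S)|\le2$ for every rectangle $Q$ and every set $S$ of sites. We may assume that $u\notin S$. The customers in $Q$ are those with $a$ in some interval and $h_0\le h<h_1$, where $h_0,h_1\in\{0,\dots,H\}$. In column $a$, the uncovered ones are those with

$$L(a)\le h<M(a).$$

Here $L$ is the maximum of $h_0$ and the boundary lines of the lower half-planes chosen in $S$. Likewise, $M$ is the minimum of $h_1$ and the boundary lines of the upper half-planes chosen in $S$.

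On the integers, each of these affine functions, including the two constants, is either even-valued and nondecreasing or odd-valued and nonincreasing. The integers $a$ with $L(a)$ odd therefore form an interval, and so do those with $M(a)$ odd. The integers with $L(a)<M(a)$ also form an interval, since $M-L$ is concave. Each such column of $Q$ contributes

$$(-1)^a\sum_{h=L(a)}^{M(a)-1}(-1)^h=(-1)^a\big(\mathbf 1[M(a)\text{ odd}]-\mathbf 1[L(a)\text{ odd}]\big).$$

Hence $w(Q\setminus U_S)$ is the difference of two sums of $(-1)^a$ over intervals. This proves the claim.

Since the total weight is $0$, the claim gives $\Lambda\le2$. Since $w(Q)$ is a product of two alternating sums, $|w(Q)|\le1$, and so $\Lambda^*\le3$. ∎

### 3.2 A point that satisfies every $k$-customer inequality

Put

$$\varepsilon=\min\Big\{\frac1{2k},\ \frac{p-1}{16H}\Big\}.$$

Let $\bar x_j=1$ for positive customers and $\bar x_j=1-\varepsilon$ for negative customers. Let $\bar y_u=1-k\varepsilon$, and let $\bar y_i=\varepsilon/k$ for every strip site. Divide the rest of the total $p$ equally among the idle sites.

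**Proposition 3.3.** *The point $(\bar x,\bar y)$ satisfies every $k$-customer inequality.*

*Proof.* Let $K$ be a set of at most $k$ customers. We construct a random set $S$ of exactly $p$ sites such that

$$\Pr[i\in S]=\bar y_i\ \ (i\in\mathcal I),\qquad\Pr[j\in U_S]=\bar x_j\ \ (j\in K).$$

Taking expectations then proves every valid inequality whose customer variables lie in $K$.

Choose a set $K^-$ of exactly $k$ negative customers that contains the negative customers of $K$. Each $j\in K^-$ lies in $2k$ rising strips. By Observation 3.1(ii), at least $k$ of them contain no other member of $K^-$. The same holds for falling strips. From these strips, form $k$ disjoint pairs for $j$, each consisting of a rising and a falling strip. Altogether we obtain $k^2$ pairs, and no strip is used twice.

Draw $S$ from the following mutually exclusive outcomes.

1. For each pair, with probability $\varepsilon/k$, open its four sites. These outcomes have total probability $k\varepsilon\le\frac12$.
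2. With probability $1-k\varepsilon$, open $u$ and a random set of at most $p-1$ sites of unused strips. Each such site is included with conditional probability $\pi=\varepsilon/(k(1-k\varepsilon))$.

The random set in outcome 2 exists. Indeed, $\pi\le2\varepsilon/k\le1$, and by (5) the prescribed probabilities sum to at most

$$2|\mathcal T|\pi\le16H\varepsilon\le p-1.$$

The vectors in the unit cube with coordinate sum at most $p-1$ form an integral polytope, so these probabilities can be realized.

In every outcome, complete $S$ to size $p$ with a uniformly random set of idle sites.

Each strip site is open with probability $\varepsilon/k$, whether its strip is used or not. Site $u$ is open with probability $1-k\varepsilon$. By symmetry and $|S|=p$, the idle sites also have the required probabilities.

Positive customers are always covered. A customer $j\in K^-$ is uncovered exactly when one of its $k$ pairs is drawn, which has probability $\varepsilon$. ∎

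**Theorem 3.4.** *Let $k\ge2$, $p\ge4$, and $m\ge4k$. There is a planar instance with at most $m$ customers, weights $\pm1$, and no isomorphic or dominated customers, such that $1\le z\le\Lambda\le2$, $\Lambda^*\le3$, and*

$$z_{\rm LP}\ge\frac m{16},\qquad z_k\ge\min\Big\{\frac m{16k},\ \frac{p-1}{128}\sqrt{\frac mk}\Big\}.$$

*Proof.* Take $r=\lfloor\frac12\sqrt{m/k}\rfloor\ge\frac14\sqrt{m/k}$. The instance has $rH=4kr^2$ customers, which is between $m/4$ and $m$. The objective value of $\bar x$ is

$$\frac{\varepsilon rH}2=\min\Big\{r^2,\ \frac{(p-1)r}{32}\Big\}.$$

Propositions 3.2 and 3.3 give all the bounds except the one on $z_{\rm LP}$.

For that bound, put $y_i=2/|\mathcal T|$ on each strip site, and spread the remaining $p-4$ units over the idle sites. A customer lies in $4k$ strips and is covered by one site of every other strip. By (5),

$$y(\mathcal I_j)=2(1-4k/|\mathcal T|)\ge1.$$

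We may therefore set $x_j=1$ for positive customers and $x_j=2/|\mathcal T|\le\frac12$ for negative customers. This point satisfies (1) and has value at least $rH/4\ge m/16$. ∎

**Remark 3.5.** The bound on $z_k$ persists if we also add all extended flower inequalities. In the present variables, they read

$$x_j\le\sum_{l\in F}x_l+y\Big(\mathcal I_j\setminus\bigcup_{l\in F}\mathcal I_l\Big),\qquad F\subseteq\mathcal J\setminus\{j\}.$$

For $|F|\le1$, they involve at most two customers. For $|F|\ge2$, they hold at $(\bar x,\bar y)$ because every $\bar x_l\ge\frac34$. This family includes the constraints produced by presolving technique P3 in Lv et al. (2024).

## 4 Two-customer inequalities

We now show that inequalities (2) come close to the limit of Theorem 3.4. The proof groups the customers by their coverage from larger and larger subsets of the sites. Inequalities (2) make $x$ nearly constant on each group, and planarity bounds the weights of the groups.

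Slightly increasing $R$ and then slightly moving the sites changes no set $\mathcal I_j$. In this section and the next, we therefore assume that no customer lies on a circle $\partial D_i$ and that the sites are in general position.

We use two known results.

- **The $\epsilon$-net theorem** (Haussler and Welzl, 1987). Consider a probability measure on a finite set, a family of subsets of bounded VC-dimension, and $0<\epsilon\le\frac12$. Some set of $O(\epsilon^{-1}\log\epsilon^{-1})$ elements meets every member of the family whose measure exceeds $\epsilon$.
- **The zone theorem for surfaces** (Aronov et al., 1993). In an arrangement of $s\ge2$ planes in $\mathbb R^3$, the cells crossed by the boundary of a convex set have $O(s^2\log s)$ faces in total.

**Proposition 4.1.** *Suppose that $p\ge3$ and $w(\mathcal J)=0$. Let $E$ be a set of at most $s$ sites, where $s\ge2$. Partition the customers into classes $C$ according to $\mathcal I_j\cap E$. Then*

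$$\sum_C|w(C)|=O(s^2\log s)\,\Lambda.$$

*Proof.* Lift each point $q$ to $\hat q=(q,\|q\|^2)$. Membership in $D_i$ becomes membership in a half-space. By general position, any three of the bounding planes meet in one point and no four meet. Each class $C$ consists of the customers lifted into one closed cell $P$ of the arrangement, and the paraboloid crosses this cell.

For a nonempty face $F$ of $P$, including $P$ itself, let $A_F$ be the set of planes containing $F$. Then $|A_F|\le3$. For a customer $q$, let $\chi_i(q)$ indicate that plane $i$ separates $\hat q$ from the interior of $P$. The inclusion–exclusion identity for simple polyhedra (Naiman and Wynn, 1997) states that

$$\mathbf 1[\hat q\in P]=\sum_F(-1)^{|A_F|}\prod_{i\in A_F}\chi_i(q).\tag{6}$$

We recall why it holds. If $\hat q\in P$, only $F=P$ contributes. Otherwise, the right side is $1$ minus the Euler characteristic of the nerve of the facets visible from $\hat q$. Projection from $\hat q$ maps the union of these facets homeomorphically onto a convex set, so this characteristic is $1$.

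Each $\chi_i$ equals $1-\mathbf 1_{D_i}$ or $1-(1-\mathbf 1_{D_i})$. A product in (6) therefore expands into at most eight terms $\pm(1-\mathbf 1_{U_S})$ with $|S|\le3\le p$. Since $w(\mathcal J)=0$, the weighted sum of such a term over all customers has absolute value at most $\Lambda$. Thus $|w(C)|$ is at most $8\Lambda$ times the number of faces of $P$. The zone theorem completes the proof. ∎

**Theorem 4.2.** *Consider a planar instance with $p\ge3$, and let $W=\sum_j|w_j|$. If $\Lambda=0$, then $z_{\rm T}=z$. Otherwise,*

$$\operatorname{gap}(z_{\rm T})=O\Big(p\sqrt{W/\Lambda}\ \log^{3/2}(2W/\Lambda)\Big).$$

*In particular, with at most $m$ customers of weight $\pm1$ and $m\ge2$, we have $\operatorname{gap}(z_{\rm T})=O(p\sqrt m\log^{3/2}m)$.*

*Proof.* Take $(x,y)$ and $g$ from Observation 2.1. Add one customer outside all disks, with weight $-w(\mathcal J)$ and $x$-value $0$. This preserves the objective value, $\Lambda$, and the relation $x_j=g(j)$. The total weight is now $0$, and the total absolute weight is at most $2W$.

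The set $\mathcal I_q$ consists of the sites in a disk about $q$. Hence the sets $\mathcal I_q\triangle\mathcal I_{q'}$ have bounded VC-dimension. For each $l\ge1$, choose a $2^{-l}$-net for these sets under the measure $y/p$. Let $E_l$ be the union of the first $l$ nets, and let $E_0=\varnothing$. Then $|E_l|=O(l2^l)$.

Let $\mathcal C_l$ be the partition of the customers according to $\mathcal I_j\cap E_l$. These partitions are nested. If $j$ and $j'$ lie in the same class of $\mathcal C_l$, then $E_l$ misses $\mathcal I_j\triangle\mathcal I_{j'}$. By (3), $|x_j-x_{j'}|\le p2^{-l}$.

For each class $C$, let $x_C$ be the value of one of its members. For $C\in\mathcal C_l$, let $C^{\uparrow}$ be the class of $\mathcal C_{l-1}$ containing it. The single class of $\mathcal C_0$ has weight $0$. For every $L\ge1$, telescoping therefore gives

$$z_{\rm T}=\sum_{l=1}^L\sum_{C\in\mathcal C_l}w(C)(x_C-x_{C^\uparrow})+\sum_{C\in\mathcal C_L}\sum_{j\in C}w_j(x_j-x_C).$$

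By Proposition 4.1, $\sum_{C\in\mathcal C_l}|w(C)|=O(l^34^l)\Lambda$. It follows that

$$z_{\rm T}\le O(pL^32^L)\,\Lambda+2pW2^{-L}.\tag{7}$$

If $\Lambda=0$, letting $L\to\infty$ gives $z_{\rm T}\le0=z$.

Otherwise, put $\kappa=W/\Lambda\ge1$. The quantity $\sqrt\kappa/\log^{3/2}(2\kappa)$ is bounded away from zero, so we can choose $L\ge1$ with $2^L$ within a constant factor of it. Then $L=O(\log2\kappa)$, and the bound follows from (7) and $z\ge-\Lambda$.

For weights $\pm1$, a positive $\Lambda$ is at least $1$, so $\kappa\le m$. ∎

Theorems 3.4 and 4.2 together limit what stronger cuts can gain.

**Corollary 4.3.** *Let $k\ge2$, $p\ge4$, and $m\ge kp^2$. Over planar instances with at most $m$ customers of weight $\pm1$,*

$$\Omega\big(p\sqrt{m/k}\big)\le\sup\operatorname{gap}(z_k)\le\sup\operatorname{gap}(z_{\rm T})\le O\big(p\sqrt m\log^{3/2}m\big).$$

*Thus adding all $k$-customer inequalities to (2) reduces the worst-case gap by a factor of at most $O(\sqrt k\log^{3/2}m)$.*

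## 5 Trapezoid inequalities

In this section we show that, relative to $\Lambda^*$, Theorem 3.4 has the right order in all three parameters. We first derive an inequality for the customers in one small region. We then sum these inequalities over a partition of the plane adapted to $y$.

### 5.1 Derived inequalities

Enclose all disks and customers in a large axis-parallel box. By general position, no two circles are tangent and no three pass through one point. The crossing points and the leftmost and rightmost points of the circles have distinct abscissae, none of which is the abscissa of a customer.

A *curve* is an upper or lower semicircle of some $\partial D_i$, or a horizontal side of the box. The *shadow* of an arc of a curve is the set of points vertically below it.

Every shadow has absolute weight at most $2\Lambda^*$. For a side of the box, the shadow is a rectangle. For an arc of $\partial D_i$, split the vertical slab spanned by the arc, at the height of site $i$, into a lower part $Q^-$ and an upper part $Q^+$. Up to boundary points, the shadow is $Q^-\cup(Q^+\cap D_i)$ for an upper arc and $Q^-\setminus D_i$ for a lower arc.

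A *trapezoid* $\sigma$ is the open region between two curves, over an open interval on which one lies strictly above the other. It is a difference of two shadows, so

$$|w(\sigma)|\le4\Lambda^*.\tag{8}$$

Let $\mathcal I(\sigma)$ be the set of sites whose circles meet $\sigma$.

**Proposition 5.1.** *For every trapezoid $\sigma$ and every customer $j_\sigma\in\sigma$, the following inequality is valid for $\mathcal X$:*

$$\sum_{j\in\sigma}w_j(x_j-x_{j_\sigma})\le100\,\Lambda^*\,y(\mathcal I(\sigma)).\tag{9}$$

*Proof.* Let $S$ be the set of open facilities in $\mathcal I(\sigma)$. The disk of any other open facility either contains $\sigma$ or misses it. If one of these disks contains $\sigma$, or if $S=\varnothing$, the left side is $0$. Otherwise, the left side equals

$$w(\sigma\cap U_S)-w(\sigma)x_{j_\sigma}.$$

The boundary of a union of $|S|$ disks contains at most $6|S|$ crossing points (Kedem et al., 1986). Cutting it at these points, and at leftmost and rightmost points of circles, gives at most $8|S|$ arcs of curves. On the customers, the indicator of $U_S$ is the sum of the indicators of the shadows of the upper arcs, minus those of the lower arcs.

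Two curves cross at most twice, so the intersection of two shadows splits into at most three shadows. The intersection of $\sigma$ with a shadow therefore has absolute weight at most $12\Lambda^*$. Hence $|w(\sigma\cap U_S)|\le96|S|\Lambda^*$. Together with (8), this proves (9). ∎

If $\sigma$ contains at most $k$ customers, then (9) is a $k$-customer inequality.

### 5.2 How trapezoid inequalities bound the LP relaxation

The *vertical decomposition* of a set of circles is built as follows. From every crossing point and every leftmost or rightmost point, draw vertical segments up and down until they reach one of these circles or the box.

For $n$ circles with $N$ crossings, this divides the box into $1+4n+3N$ trapezoids, as one sees by counting their left ends. Each trapezoid is defined by at most four circles: one each for its top, bottom, left end, and right end. It remains in the decomposition when any other circle is deleted.

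Given $y\ge0$ with $y(\mathcal I)=p$, write $\delta_\tau=y(\mathcal I(\tau))$. Let $m_\tau$ be the number of customers in $\tau$. The next bound follows from the random sampling method of Clarkson and Shor (1989), in the form of backwards analysis (Seidel, 1993).

**Proposition 5.2.** *Suppose that there are at most $m$ customers. For all integers $s,k\ge1$, there are at most $s$ circles whose vertical decomposition $\mathcal V$ satisfies*

$$\sum_{\tau\in\mathcal V}\Big(1+\frac{m_\tau}k\Big)\delta_\tau=O\Big(ps+\frac{pm}{ks}\Big).$$

*Proof.* Draw sites independently with probabilities $y_i/p$. Let $\mathcal V_s$ be the decomposition given by the first $s$ draws, ignoring repetitions. A given $\tau\in\mathcal V_s$ is met by the next circle with probability $\delta_\tau/p$.

Conditional on the multiset of the first $s+1$ draws, the last draw is uniform among them. Each trapezoid of $\mathcal V_{s+1}$ is therefore absent from $\mathcal V_s$ with conditional probability at most $4/(s+1)$.

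If the last circle meets the trapezoid of $\mathcal V_s$ containing a given customer, then that customer's trapezoid changes. Summing over the customers gives

$$\mathbb E\sum_{\tau\in\mathcal V_s}m_\tau\delta_\tau\le\frac{4pm}{s+1}.$$

Moreover, $|\mathcal V_s|\le|\mathcal V_{s+1}|=O(s^2)$, so

$$\frac1p\,\mathbb E\sum_{\tau\in\mathcal V_s}\delta_\tau\le\mathbb E|\mathcal V_s\setminus\mathcal V_{s+1}|\le\mathbb E|\mathcal V_{s+1}\setminus\mathcal V_s|\le\frac{4\,\mathbb E|\mathcal V_{s+1}|}{s+1}=O(s).$$

The claimed bound thus holds in expectation, and hence for some sample. ∎

**Theorem 5.3.** *Every planar instance with at most $m$ customers satisfies, for $2\le k\le m$,*

$$z_k-z=O\big(\min\{m/k,\ p\sqrt{m/k}\}\big)\,\Lambda^*,\qquad z_{\rm T}-z=O(p\sqrt m)\,\Lambda^*.$$

*Proof.* Since $z\ge-\Lambda^*$, it suffices to bound $z_k$ and $z_{\rm T}$. Fix an optimal point $(x,y)$ for $z_k$.

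*Step 1: distinct abscissae.* Customers at the same location have equal $x$-values by (2). We move their weight onto one of them and ignore the others. We then move each customer from $(a,v)$ to $(a+\eta v,v)$, with $\eta>0$ tiny. The sets $\mathcal I_j$ are unchanged, and the abscissae become distinct.

The customers in a rectangle after this move form a disjoint union of at most three sets cut out by rectangles before it. So $\Lambda^*$ grows by a factor of at most $3$, and we work with its new value. Finally, we restore the general position of the sites and take $g$ from Observation 2.1(ii).

*Step 2: the bound $m/k$.* Divide the plane into at most $\lceil m/k\rceil$ vertical slabs $Q$ with at most $k$ customers each. The inequalities $\sum_{j\in Q}w_jx_j\le\Lambda^*$ are $k$-customer inequalities. Their sum gives $z_k\le\lceil m/k\rceil\Lambda^*$.

*Step 3: one value per trapezoid.* Apply Proposition 5.2 with $s=\lceil\sqrt{m/k}\rceil$. This gives a decomposition $\mathcal V$ with

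$$\sum_{\tau\in\mathcal V}(1+m_\tau/k)\,\delta_\tau=O(ps).\tag{10}$$

Let $g_\tau$ be the value of $g$ at some point of $\tau$. By (3), $|g(q)-g_\tau|\le\delta_\tau$ for all $q\in\tau$.

Cut each $\tau$ with $m_\tau\ge1$ by vertical lines that avoid the customers, into $\lceil m_\tau/k\rceil$ trapezoids $\sigma$ with between $1$ and $k$ customers each. For each piece, (8) and (9) give

$$\sum_{j\in\sigma}w_jx_j\le w(\sigma)x_{j_\sigma}+100\Lambda^*\delta_\tau\le w(\sigma)g_\tau+104\Lambda^*\delta_\tau.$$

Summing over all pieces and using (10), we obtain

$$z_k\le\sum_{\tau\in\mathcal V}w(\tau)g_\tau+O(ps)\Lambda^*.\tag{11}$$

*Step 4: summation by parts.* The sum in (11) can have order $s^2$ terms, so we need cancellation between neighbouring trapezoids. We obtain it as in Koksma's inequality. Write $w(\tau)$ as the weight of the shadow of its top arc minus that of its bottom arc, and collect the terms by curves.

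Let $\gamma$ be one of the at most $2s+2$ curves of $\mathcal V$. Let $\tau_1,\dots,\tau_n$ be the trapezoids whose top lies on $\gamma$, from left to right. Let $\Phi_l$ be the weight of the shadow of $\gamma$ from its left end to the right end of $\tau_l$, and let $\Phi_0=0$. Since $|\Phi_l|\le2\Lambda^*$ and $0\le g\le1$,

$$\Big|\sum_{l=1}^ng_{\tau_l}(\Phi_l-\Phi_{l-1})\Big|\le2\Lambda^*\Big(1+\sum_{l<n}|g_{\tau_l}-g_{\tau_{l+1}}|\Big).\tag{12}$$

Choose an interior point of the top arc of $\tau_l$ that lies on no other circle of the instance, and let $q_l\in\tau_l$ be just below it. If $\gamma$ is a semicircle, all $q_l$ are on the same side of its circle. Every other circle crosses $\gamma$ at most twice, so it separates at most two consecutive pairs $q_l,q_{l+1}$. By (3),

$$\sum_{l<n}|g(q_l)-g(q_{l+1})|\le2y(\mathcal I)=2p.$$

The right side of (12) is therefore at most $2\Lambda^*(1+2p+2\sum_l\delta_{\tau_l})$. The same estimate holds for the trapezoids whose bottom lies on $\gamma$.

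Each trapezoid has one top and one bottom. Summing over all curves gives

$$\Big|\sum_{\tau\in\mathcal V}w(\tau)g_\tau\Big|=O\Big(ps+\sum_{\tau\in\mathcal V}\delta_\tau\Big)\Lambda^*=O(ps)\Lambda^*.$$

With (11), this proves $z_k\le O(p\sqrt{m/k})\Lambda^*$.

For $z_{\rm T}$, take the point from Observation 2.1(i) and repeat Steps 1, 3, and 4 with $k=1$. Each piece then contains one customer, so the left side of (9) is $0$ and no additional cut is needed. ∎

Theorems 3.4 and 5.3 determine the worst case up to a constant factor.

**Corollary 5.4.** *Let $k\ge2$, $p\ge4$, and $m\ge4k$. Over planar instances with at most $m$ customers,*

$$\sup\operatorname{gap}^*(z_k)=\Theta\big(\min\{m/k,\ p\sqrt{m/k}\}\big).$$

*The same holds if the weights are restricted to $\pm1$.*

## 6 Conclusion

For planar instances with weights $\pm1$ and $4\le p\le\sqrt{m/2}$, the two-customer inequalities reduce the worst-case gap from order $m$ to order $p\sqrt m$. This holds up to a factor $\log^{3/2}m$ relative to $\Lambda$, and up to a constant relative to $\Lambda^*$. As long as $kp^2\le m$, all $k$-customer inequalities together still leave a gap of $\Omega(p\sqrt{m/k})$. A bounded gap in the original variables therefore requires cuts that involve a constant fraction of the customers.

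The lower bound holds for both scales and for the plain ratio $z_k/z$. For growing $k$, we have proved a matching upper bound only relative to $\Lambda^*$. The exact dependence on $k$ relative to $\Lambda$ remains open, as does the need for the logarithmic factor in Theorem 4.2.
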